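# Zero-norm regularized $\ell_1$-loss regression with Gaussian design: how many clean observations does the proximal MM method need?

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Pan, Bi and Sun bounded the error of the limit of a proximal majorization-minimization (MM) method for zero-norm regularized regression, and asked when this limit equals the true $s$-sparse vector $x^*\in\mathbb R^p$. For the $\ell_1$-loss, we bound from below and above the number of clean observations, out of $n$, that this requires. We assume Gaussian rows with a well-conditioned short-range correlation matrix, noise independent of the design, a separated support, $p$ polynomial in $n$, and $1\ll s\le n^{1/3-\alpha}$. The ridge and proximal parameters are small, and the initial $\ell_1$ problem is not under-regularized. For worst-case noise magnitudes, the required number lies asymptotically between $\max(m_0,m_1)$ and $(m_0^2+m_1^2)^{1/2}$, where
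$$m_0=\sqrt{\pi ns/2},\qquad m_1=\sqrt{\pi n\,d^*\log(p/s)},\qquad d^*=\max_U\|x^*_U\|^2/\|x^*_U\|_\infty^2 .$$
Neither bound involves the covariance, and they agree, constants included, unless $m_0$ and $m_1$ have the same order. The lower bound concerns the limit itself and holds simultaneously for all penalty parameters and all surrogates with continuous weights, including SCAD and MCP. For the identity covariance and exactly solved subproblems, it holds for arbitrary proximal parameters.

**Keywords** Zero-norm regularized problems · Proximal MM method · Exact recovery · Lower bound · Dense noise

**Mathematics Subject Classification** 90C26 · 62J07 · 62F35

## 1 Introduction

Let $A\in\mathbb R^{n\times p}$ have independent rows $a_i^{\mathbb T}\sim N(0,\Sigma)$, and let
$$b=Ax^*+\varpi, \tag{1}$$
where $x^*$ has support $S$ of size $s$ and the noise $\varpi$ has $m$ zero entries. We call the corresponding $m$ observations *clean*. Both $x^*$ and $\varpi$ are fixed independently of $A$. With $f(x):=\frac1n\|Ax-b\|_1$, a robust model for estimating $x^*$ is
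$$\min_{x\in\mathbb R^p}\ f(x)+\nu\|x\|_0+\frac\mu2\|x\|^2. \tag{2}$$

Zhang, Pan, Bi and Sun [18] derived equivalent surrogates of (2) and a proximal MM method for them. The surrogates treated by their method have the form
$$\Theta(x):=f(x)+\frac\mu2\|x\|^2+\frac\lambda\rho\sum_{i=1}^p\int_0^{\rho|x_i|}v(t)\,dt, \tag{3}$$
where $\lambda,\rho,\mu>0$ and $v$ belongs to the class $\mathscr V$ of continuous nonincreasing functions $v:[0,\infty)\to[0,1]$ with $v(0)=1$. We allow every $v\in\mathscr V$. This covers SCAD, MCP, the log-sum penalty and the $\ell_1$-norm.

The error bound in [18, Theorem 5] has a sample size condition which, for Gaussian designs and negligible $\mu$, permits $O(n/s)$ corrupted observations. It also presupposes that the limit is small outside $S$. In the experiments of [18], the limit equals $x^*$ to about ten digits under much heavier corruption, and [18, Sect. 5.4] asks for which covariances and noises the sparsity of $\varpi$ ensures exact recovery. We determine how far such a guarantee can go for short-range covariances.

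### 1.1 Existing related works

Convex programs can tolerate a corrupted fraction close to one when the noise is independent of the design; see Wright and Ma [16] and Nguyen and Tran [11]. For $\Sigma=I$, the leading term of the condition of Foygel and Mackey [8] for norm-constrained $\ell_1$ recovery reads $m^2\ge\pi ns\log(p/s)$. For the $\ell_1$-penalized Huber loss, d'Orsi et al. [5] obtained error bounds from order $\sqrt{ns\log p}$ inliers, with a factor depending on $\lambda_{\min}(\Sigma)$. The recent nonconvex $\ell_1$-loss method of Xu, Li and Zheng [17] is analyzed for corrupted fractions below one half.

The MM method is a proximal form of $\ell_1$ reweighting [2, 19]. Oracle properties of reweighting are known under sufficient conditions with non-sharp constants [6, 12]. For noiseless data, Khajehnejad et al. [10] showed that a two-step scheme improves the $\ell_1$ threshold for suitable amplitude distributions, and noted the absence of a gain for constant amplitudes. Signal-dependent conditions are also known for sequential matching pursuit [7] and for message passing [14]. In particular, the ratio $d_U$ below is essentially the reciprocal of the signal-to-interference ratio of Fletcher, Rangan and Goyal [7]. We know of no earlier lower bound with a sharp constant that covers all tunings and infinitely many reweighting steps.

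### 1.2 The main contributions

Put $\Lambda:=\sqrt{2\log(p/s)}$. For $U\subseteq S$, let $r_U:=\|x_U^*\|$ and $d_U:=\|x^*_U\|^2/\|x^*_U\|_\infty^2$, with $r_\emptyset=d_\emptyset=0$. The noise enters our conditions through the nondecreasing function
$$R(r):=\sqrt{\frac2{\pi n}}\sum_{i=1}^n\exp\Big(-\frac{\varpi_i^2}{2r^2}\Big)\quad(r>0),\qquad R(0):=\sqrt{\frac2{\pi n}}\,m, \tag{4}$$
which counts the observations that look clean at scale $r$. We also use $\overline R(r):=r\sup_{t\ge r}R(t)/t$.

The following results hold under Assumption 1, which requires a short-range covariance, a separated support and $s\le n^{1/3-\alpha}$. They concern runs with small ridge and proximal parameters, in the sense of (7), whose initial $\ell_1$ problem is not under-regularized, in the sense of (8).

The first contribution is a lower bound (Theorem 1). No surrogate and no tuning, even one chosen with knowledge of $x^*$, gives the limit $x^*$ if
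$$R(0)^2\le(1-\varepsilon)s\qquad\text{or}\qquad \overline R(r_U)^2\le(1-\varepsilon)\Lambda^2d_U\ \text{ for some }U\neq\emptyset .$$
For $\Sigma=I$, large outliers and exact subproblems, Theorem 3 removes the restriction on the proximal parameters.

The second contribution is a converse (Theorem 2). For an explicit tuning, and with no assumption on the limit, the iterates converge to $x^*$ if
$$R(r_U)^2\ge(1+\varepsilon)(s+\Lambda^2d_U)\quad\text{for all }U\subseteq S .$$
For i.i.d. symmetric unimodal outliers, $\overline R$ and $R$ are asymptotically equal. The two conditions then differ only as a maximum differs from a sum.

The last contribution is a set of explicit thresholds (Sect. 4.4). Under large outliers, reweighting gains nothing to leading order over the $\ell_1$ penalty if the nonzero entries of $x^*$ have equal magnitude. If they are Gaussian, it needs about $0.463\sqrt{\pi ns\log(p/s)}$ clean observations, whereas the $\ell_1$ penalty needs the constant to be at least $1$.

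## 2 Notation and preliminaries

We write $\|x\|_B:=\langle x,Bx\rangle^{1/2}$, use $\circ$ for the entrywise product, and denote by $|x|_{\rm nz}$ the smallest nonzero magnitude in $x$. The space of vectors supported in $T$ is $\mathbb R^T$.

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Constants $c,C>0$ do not depend on $n$. Our events and $o(\cdot)$ terms never depend on the parameters of the algorithm, so these parameters may be chosen after seeing the data.

### 2.1 The proximal MM method

Following [18, Algorithm 1], set $x^{-1}=0$ and compute
$$x^0=\arg\min_x\Big\{f(x)+\widetilde\lambda\|x\|_1+\tfrac12\|x\|_{B_{-1}}^2-\langle\widetilde\delta,x\rangle\Big\}, \tag{5}$$
$$x^{k+1}=\arg\min_x\Big\{f(x)+\lambda\sum_iv(\rho|x_i^k|)|x_i|+\tfrac\mu2\|x\|^2+\tfrac12\|x-x^k\|^2_{B_k}-\langle\delta^k,x\rangle\Big\}. \tag{6}$$
Here $B_k=\gamma_{1,k}I+\gamma_{2,k}A^{\mathbb T}A$ has positive coefficients. For $k\ge0$ they obey $\gamma_{i,k+1}=\max(\underline\gamma_i,\varrho\gamma_{i,k})$, where $\underline\gamma_i>0$ and $\varrho\in(0,1]$. With $B:=\underline\gamma_1I+\underline\gamma_2A^{\mathbb T}A$, the errors satisfy $\|\delta^k\|\le\|x^k-x^{k-1}\|_B/(\sqrt2\|B^{-1/2}\|)$.

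We call a run *lightly damped* if
$$\max\Big\{\mu,\ \sup_{k\ge-1}\|B_k\|\Big\}\,\|b\|_1\le\frac1n\quad\text{and}\quad\|\widetilde\delta\|_\infty\le\frac1n . \tag{7}$$
Our condition on the initial problem is
$$\widetilde\lambda\ge\min(\lambda,\Lambda/\sqrt n), \tag{8}$$
which holds in particular for $\widetilde\lambda=\lambda$.

A point $x$ is *critical* if $0\in\partial f(x)+\mu x+\lambda v(\rho|x|)\circ\partial\|x\|_1$. The next lemma is taken from [18, Lemmas 4 and 5]. We recall the argument, which works for every $v\in\mathscr V$.

**Lemma 1** *Every run is bounded, and all of its cluster points are critical.*

**Proof** Let $\Delta^k:=x^{k+1}-x^k$. The penalty is concave in $|x|$ and (6) is strongly convex, so for $k\ge1$,
$$\Theta(x^{k+1})+\|\Delta^k\|_B^2\le\Theta(x^k)+\langle\delta^k,\Delta^k\rangle\le\Theta(x^k)+\tfrac12\|\Delta^k\|_B^2+\tfrac14\|\Delta^{k-1}\|_B^2 .$$
Since $\Theta$ is coercive and nonnegative, the run is bounded and $\Delta^k,\delta^k\to0$. Now pass to the limit in the optimality condition of (6). □

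### 2.2 The statistical setting

**Assumption 1** There are constants $K\ge1$ and $\alpha\in(0,1/3)$ such that

(i) $n\le p\le n^K$, $s\to\infty$ and $s\le n^{1/3-\alpha}$;

(ii) $\Sigma_{ii}=1$, $\Sigma\succeq I/K$ and $|\Sigma_{ij}|\le Ke^{-|i-j|/K}$;

(iii) distinct elements of $S$ are at distance at least $\log^3n$.

This assumption is in force throughout. Part (ii) includes $\Sigma=(t^{|i-j|})$ for every fixed $|t|<1$. It implies that the absolute row sums of $\Sigma$ are bounded and that $|\Sigma_{ij}|\le1-1/K$ for $i\ne j$. Part (iii) holds w.h.p. for a uniformly random support, and for $\Sigma=I$ it can be arranged by relabeling. Note also that $\Lambda^2\asymp\log n$.

Changing the signs of rows of $(A,b)$ affects neither the law of $A$ nor the algorithm. In the proofs we therefore assume $\varpi\ge0$. Set
$$N:=\lceil sn^{\alpha/2}\rceil,\qquad z:=n^{-1/2}\sum_ia_i\sim N(0,\Sigma),\qquad F(h):=n^{-1/2}\|Ah-\varpi\|_1 .$$
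Then $F(x-x^*)=\sqrt nf(x)$ and $-z\in\partial F(0)$.

We have $R\le\sqrt n$ and
$$R((1+t)r)\le n^{8t}R(r)+n^{-1}\qquad(0\le t\le1/4). \tag{9}$$
Indeed, $e^{-u/(1+t)^2}\le e^{-(1-2t)u}$. This is at most $n^{8t}e^{-u}$ for $0\le u\le4\log n$, and at most $n^{-2}$ for larger $u$.

**Lemma 2** *W.h.p., $\max_{i,j}|A_{ij}|\le\log n$, $\|z\|_\infty\le2\Lambda$, $\|z_S\|^2=(1+o(1))s$, $\|b\|_1\ge\|x^*\|$, and*
$$\big|n^{-1}\|Ax\|^2-\|x\|_\Sigma^2\big|\le C\sqrt{N\log n/n}\,\|x\|_\Sigma^2\quad\text{whenever }\|x\|_0\le N+1. \tag{10}$$

### 2.3 Subgradients of the loss

The next lemma describes all subgradients of $F$ at all sparse points. It is a variance-sensitive relative of the sign embedding estimates used in one-bit sensing [13]. Lemmas 2 and 3 are proved in Appendix A.

**Lemma 3** *W.h.p., the following holds for every $h\ne0$ with $\|h\|_0\le N$ and every $\xi\in\partial F(h)$. With $r:=\|h\|_\Sigma$ and $g:=R(r)h/r$,*
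$$\|\xi+z-\Sigma g\|_\infty\le n^{-\alpha/4}\big(1+\|g\|_\Sigma/\sqrt N\big). \tag{11}$$

Given a point $x\neq x^*$, we always write $h=x-x^*$ and define $r$ and $g$ as in this lemma. Thus $\|g\|_\Sigma=R(r)$.

## 3 Confinement of the iterates

A false variable that enters the support may lose its penalty and cause correlated variables to enter in turn. To study the limit we must control this process for infinitely many steps. We do so by constructing one small set that contains the supports of all iterates.

Fix constants $\tau\in[1-\frac\alpha{8K},2]$ and $\eta_0\in(0,\frac12)$, and let $L:=\lceil\log^2n\rceil$. Call an integer $i$ *marked* if $i\in S$, or if $1\le i\le p$ and $|z_i|>\eta_0\Lambda$. Define
$$G:=\{j\in S:\ |z_i|\le\eta_0\Lambda\text{ whenever }|i-j|\le\log^3n\}.$$
A union bound gives $\mathbb P(j\notin G)\le n^{-c}$ for each $j\in S$.

**Lemma 4** *W.h.p. there is a set $T\subseteq\{1,\dots,p\}$ such that*

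*(i) $S\subseteq T$, $|T|\le N$, and $|z_i|\le\tau\Lambda$ for $i\notin T$;*

*(ii) each $j\in G$ is at distance greater than $2L$ from $T\setminus\{j\}$;*

*(iii) if $y\in T\setminus G$ is within distance $L$ of $\{1,\dots,p\}\setminus T$, then $[y-L,y+L]$ contains no marked integer;*

*(iv) if $\tau>1$, then $|T\setminus G|\le sn^{-c}$.*

**Proof** The probability that $k$ given entries of $|z|$ all exceed $\eta_0\Lambda$ is at most
$$\mathbb P(\|\Sigma\|\chi_k^2\ge k\eta_0^2\Lambda^2)\le2^{k/2}n^{-ck}.$$
There are at most $p(\log^3n)^k$ sets of $k$ indices with diameter less than $\log^3n$. Hence, for a large constant $k$, w.h.p. every interval of length less than $\log^3n$ contains at most $k$ marked integers.

Let $Z:=(S\setminus G)\cup\{i:|z_i|>\tau\Lambda\}$. For $u\in Z$, one of the first $k+1$ consecutive blocks of $4L+1$ integers to the right of $u$ contains no marked integer. Let $u^+$ be its center, and define $u^-$ similarly on the left. Put
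$$T:=G\cup\bigcup_{u\in Z}\big([u^-,u^+]\cap\{1,\dots,p\}\big).$$
Each interval has length $O(L)$, while $Z$ is at distance at least $\log^3n$ from $G$. This gives (ii). A point $y$ as in (iii) lies within distance $L$ of some $u^\pm$, which gives (iii).

Finally, $|T\setminus G|\le CL|Z|$ and $\mathbb E|Z|\le sn^{-c}+s(p/s)^{1-\tau^2}$. Since $(p/s)^{1-\tau^2}\le n^{\alpha/4}$, Markov's inequality gives (i) and (iv). □

By Assumption 1 (ii), every $g$ with $\|g\|_\Sigma\le\sqrt n$ satisfies $\sum_{l:|l-i|>L}|\Sigma_{il}g_l|\le n^{-2}$ for all $i$. Together with Lemma 4 (ii), this yields, for such $g\in\mathbb R^T$ and all $h\in\mathbb R^T$,
$$(\Sigma g)_j=g_j+O(n^{-2})\quad(j\in G),\qquad\|h_G\|\le(1+n^{-1})\|h\|_\Sigma . \tag{12}$$

We call a function
$$H(x)=F(x-x^*)+\sum_iw_i|x_i|+Q(x)$$
*$\ell$-admissible* if $0\le w_i\le\ell$ for all $i$, $w_i=\ell$ for $i\notin T$, and $Q$ is a strongly convex quadratic with $\|\nabla Q(x)\|_\infty\le5/\sqrt n$ whenever $\|x\|\le\|b\|_1$.

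The proof of the next result combines the primal-dual witness method [15] with an exponential weight argument of Combes–Thomas type [3].

**Proposition 1** *Fix $\eta\in(0,1]$, and let $\eta_0\le\eta$ be sufficiently small in terms of $K$ and $\eta$. W.h.p., for every $\ell\ge(\tau+\eta)\Lambda$ and every $\ell$-admissible $H$, the minimizer of $H$ lies in $\mathbb R^T$ and has norm less than $\|b\|_1$.*

**Proof** We work on the events of Lemmas 2–4 and note that $\Lambda\le2\ell$.

*Step 1: a norm bound.* If $x\in\mathbb R^T$ and $\|x\|=\|b\|_1$, then (10) gives $\|Ax\|_1\ge c\sqrt n\|x\|$, and so
$$H(x)-H(0)\ge n^{-1/2}\big(\|Ax\|_1-2\|b\|_1-5\sqrt N\|x\|\big)>0 .$$
By convexity, for each $T'\subseteq T$ the minimizer of $H$ over $\mathbb R^{T'}$ has norm less than $\|b\|_1$. Let $x$ be the minimizer over $\mathbb R^T$. We show that it is the global minimizer.

*Step 2: the case $x\ne x^*$.* For $\xi\in\partial F(h)$, define $e$ by $\xi+\nabla Q(x)=\Sigma g-z-e$. From $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$ we get $\|g\|_\Sigma\le\sqrt{KN}\max_{i\in T}|(\Sigma g)_i|$. Thus (11) implies
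$$\|e\|_\infty\le Cn^{-\alpha/4}\Big(1+\max_{i\in T}|(\Sigma g)_i|\Big). \tag{13}$$
By optimality on $\mathbb R^T$, we can choose $\xi$ and $\sigma_i\in\partial|x_i|$ such that
$$(\Sigma g)_i=z_i-w_i\sigma_i+e_i\qquad(i\in T). \tag{14}$$
Substituting (14) into (13) gives
$$\|e\|_\infty\le Cn^{-\alpha/4}\ell. \tag{15}$$
It remains to verify that $|(\Sigma g)_i-z_i-e_i|\le\ell$ for each $i\notin T$.

Suppose first that $i$ is within distance $L$ of some $j\in G$. By Lemma 4 (ii), $(\Sigma g)_i=\Sigma_{ij}g_j+O(n^{-2})$. By (12) and (14), $|g_j|\le\ell+\eta_0\Lambda+o(\ell)$. Since $|z_i|\le\eta_0\Lambda$,
$$|(\Sigma g)_i-z_i-e_i|\le(1-1/K+4\eta_0+o(1))\ell<\ell .$$

Suppose next that $i$ is at distance greater than $L$ from $G$. Let $\zeta_l:=|z_l|+|e_l|+\ell\,\mathbb I_{\{l\in S\}}$. For $l\notin S$, the number $g_l$ has the sign of $x_l$. Hence (14) gives
$$g_l(\Sigma g)_l\le\zeta_l|g_l|\quad\text{for all }l. \tag{16}$$
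Fix $y\in T$ with $|y-i|\le L$, and set $\omega_l:=\exp(-c_0|l-y|)$. For small $c_0=c_0(K)$, the matrix with entries $\Sigma_{ll'}(\omega_l/\omega_{l'}-1)$ has absolute row and column sums at most $1/(2K)$. Multiplying (16) by $\omega_l^2$ and summing, we obtain
$$\frac1{2K}\|\omega\circ g\|^2\le\sum_l\omega_l^2g_l(\Sigma g)_l\le\|\omega\circ g\|\,\|\omega\circ\zeta\| .$$
By Lemma 4 (iii), $\zeta_l\le(2\eta_0+o(1))\ell$ for $|l-y|\le L$, and $\zeta_l\le6\ell$ for every $l$. Therefore
$$|g_y|\le2K\|\omega\circ\zeta\|\le(C\eta_0+o(1))\ell,$$
where $C$ depends only on $K$. Summing over $y$ gives a bound of the same form for $|(\Sigma g)_i|$. As $|z_i|\le\tau\Lambda\le(1-\eta/3)\ell$, the required inequality holds for small $\eta_0$.

*Step 3: the case $x=x^*$.* Lemma 3 does not apply at $h=0$, so we deform the loss. For $\theta\in[0,1]$, let $H_\theta$ be obtained from $H$ by replacing $F$ with
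$$F_\theta(h):=\theta F(h)+(1-\theta)(F(0)-\langle z,h\rangle).$$
Then $H_\theta\le H$, with equality at $x^*$. By strong convexity, the minimizer $x_\theta$ of $H_\theta$ over $\mathbb R^T$ is continuous in $\theta$. Let $\theta_0$ be the least $\theta$ with $x_\theta=x^*$.

If $\theta_0=0$, then $x^*$ minimizes $H_0$ globally, because $|z_i|+5/\sqrt n<\ell$ for $i\notin T$.

If $\theta_0>0$, take $\theta<\theta_0$ close to $\theta_0$. Then $x_\theta\ne x^*$ and $\|x_\theta\|<\|b\|_1$. The subgradients of $F_\theta$ satisfy (11) with $\theta g$ in place of $g$, so Step 2 shows that $x_\theta$ minimizes $H_\theta$ globally. Now let $\theta\uparrow\theta_0$.

In both cases $x^*$ minimizes $H_{\theta_0}$ globally, and hence also $H$. □

**Remark 1** Consider a lightly damped run with $\sqrt n\min(\lambda,\widetilde\lambda)\ge(\tau+\eta)\Lambda$, and multiply the objectives in (5) and (6) by $\sqrt n$. The first is $\sqrt n\widetilde\lambda$-admissible. The second is $\sqrt n\lambda$-admissible if $x^k\in\mathbb R^T$ and $\|x^k\|,\|x^{k-1}\|\le\|b\|_1$, since (7) then bounds $\|\nabla Q\|_\infty$ by $(1+2+\sqrt2)/\sqrt n$. By induction, all iterates lie in $\mathbb R^T$ and have norm less than $\|b\|_1$.

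## 4 Exact recovery of the limit

Throughout this section, $\varepsilon\in(0,1)$ is fixed.

### 4.1 The lower bound

We first record what the criticality of $x^*$ requires.

**Lemma 5** *Fix $\eta\in(0,\frac12)$ and suppose that $R(0)\le\Lambda\sqrt s$. W.h.p., whenever $x^*$ is critical for some $v\in\mathscr V$, $\lambda,\rho>0$ and $\mu\le1/(n\|b\|_1)$, we have*

*(i) $\sqrt n\lambda\ge(1-\eta)\Lambda$;*

*(ii) $R(0)^2\ge(1-o(1))s$;*

*(iii) $R(0)\ge(1-\eta-o(1))\Lambda\sqrt s$, if $v\equiv1$.*

**Proof** Put $\ell:=\sqrt n\lambda$ and $w_j:=\ell v(\rho|x_j^*|)$. Criticality provides $\xi\in\partial F(0)$ with $|\xi_i|\le\ell$ for $i\notin S$ and $\xi_j=-{\rm sign}(x_j^*)w_j+O(n^{-1/2})$ for $j\in S$.

Let $y$ be $N$-sparse. Apply (11) at $ty$, use the monotonicity of $\partial F$, and let $t\downarrow0$. Since $R(0)\le\sqrt N$, this gives
$$\langle\xi+z,y\rangle\le R(0)\|y\|_\Sigma+2n^{-\alpha/4}\|y\|_1 . \tag{17}$$

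**(i)** The number of $i\notin S$ with $|z_i|\ge(1-\eta/2)\Lambda$ has mean at least $sn^c$. Gebelein's inequality [9] states that $|{\rm Cov}(\varphi(z_i),\varphi(z_j))|\le|\Sigma_{ij}|{\rm Var}\,\varphi(z_i)$ for square integrable $\varphi$. Thus the variance of this number is at most $C$ times its mean, and w.h.p. there is a set $J$ of $\lceil s\log n\rceil$ such indices.

If $\ell<(1-\eta)\Lambda$, then (17) with $y={\rm sign}(z_J)$ gives $\frac\eta2\Lambda|J|\le C\Lambda\sqrt{s|J|}+|J|$. This is false for large $n$.

**(ii)** Let $z'_j:={\rm sign}(x_j^*)z_j$ for $j\in S$, and take $y=(\xi+z)_S$ in (17). Assumption 1 gives $\|y\|_\Sigma=(1+o(1))\|y\|$, so
$$\|z'-w\|\le(1+o(1))R(0)+o(\sqrt s). \tag{18}$$
We now use the fact that monotone vectors form a cone of logarithmic statistical dimension (cf. [1]). Number $S$ as $1,\dots,s$ by increasing $|x_j^*|$. Then $w$ is nonnegative and nonincreasing, whatever the parameters are. W.h.p., $\sum_{j\le k}z'_j\le C\sqrt{k\log s}$ for all $k\le s$. Summation by parts yields
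$$\langle z',w\rangle\le C\sqrt{\log s}\sum_kw_k(\sqrt k-\sqrt{k-1})\le C\|w\|\log s .$$
Hence $\|z'-w\|^2\ge\|z'\|^2-C\log^2s=(1-o(1))s$, and (ii) follows from (18).

**(iii)** Here $\|z'-w\|\ge\ell\sqrt s-\|z_S\|$. Combine this with (i) and (18). □

**Theorem 1** *Let Assumption 1 hold.*

*(i) If $R(0)^2\le(1-\varepsilon)s$, then w.h.p. no run with $\mu\|b\|_1\le1/n$ has $x^*$ as a cluster point.*

*(ii) If $\overline R(r_U)^2\le(1-\varepsilon)\Lambda^2d_U$ for some nonempty $U\subseteq S$, then w.h.p. no lightly damped run satisfying (8) has $x^*$ as a cluster point. Moreover, every lightly damped run with $\min(\lambda,\widetilde\lambda)\ge\Lambda/\sqrt n$ satisfies*
$$\inf_{k\ge0}\|x^k-x^*\|\ge(1-o(1))\,r_U .$$

*Both assertions hold simultaneously for all $v\in\mathscr V$ and all $\lambda,\rho>0$.*

**Proof** Part (i) follows from Lemmas 1 and 5 (ii).

For (ii), set $\eta:=\min(\frac\varepsilon6,\frac\alpha{16K})$ and $\tau:=1-2\eta$, and take $\eta_0$ from Proposition 1. The hypothesis implies $R(0)\le\Lambda\sqrt s$. By Lemmas 1 and 5 (i), and by (8), it suffices to treat runs with
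$$\sqrt n\min(\lambda,\widetilde\lambda)\ge(1-\eta)\Lambda=(\tau+\eta)\Lambda. \tag{19}$$
Let $U':=U\cap G$. Since $\mathbb E\|x^*_{U\setminus G}\|^2\le n^{-c}r_U^2$, w.h.p. $\|x^*_{U'}\|\ge(1-o(1))r_U$. We prove that every iterate vanishes on $U'$, which gives both conclusions.

Let $H$ be $\ell$-admissible with $\ell\ge(1-\eta)\Lambda$ and $w_j=\ell$ on $U'$. Let $x$ minimize $H$ over $\mathbb R^{T\setminus U'}$. Then $h_{U'}=-x^*_{U'}$, so (12) gives $r\ge(1-o(1))r_U$. Since $R$ is nondecreasing, $R(r)/r\le(1+o(1))\overline R(r_U)/r_U$. Consequently,
$$|g_j|=\frac{R(r)}r|x_j^*|\le(1+o(1))\frac{\overline R(r_U)}{\sqrt{d_U}}\le\Big(1-\frac\varepsilon2+o(1)\Big)\Lambda\qquad(j\in U'). \tag{20}$$

By Step 1 of the proof of Proposition 1, $\|x\|<\|b\|_1$, so (13) holds. Relation (14) holds on $T\setminus U'$, while (12) and (20) bound $\Sigma g$ on $U'$. Thus (15) holds as well. For $j\in U'$ we get
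$$|(\Sigma g)_j-z_j-e_j|\le\Big(1-\frac\varepsilon2+\eta_0\Big)\Lambda+o(\ell)<\ell .$$
Hence $x$ minimizes $H$ over $\mathbb R^T$, and by Proposition 1 over $\mathbb R^p$.

Applied to (5), this shows that $x^0_{U'}=0$. Since $v(0)=1$, it also shows, with Remark 1, that $x^k_{U'}=0$ implies $x^{k+1}_{U'}=0$. □

**Remark 2** Under (19), the proof uses only that the weights lie in $[0,\lambda]$ and that zero entries receive the weight $\lambda$. The error lower bound therefore holds for every rule with these two properties, including the capped $\ell_1$ weights and schemes that change $\rho$ from step to step.

### 4.2 The upper bound

**Theorem 2** *Let Assumption 1 hold, and suppose that*
$$R(r_U)^2\ge(1+\varepsilon)(s+\Lambda^2d_U)\quad\text{for every }U\subseteq S,\text{ including }U=\emptyset. \tag{21}$$
*Then w.h.p. every lightly damped run with*
$$1+\frac\varepsilon{10}\le\frac{\sqrt n\lambda}\Lambda\le1+\frac\varepsilon5,\qquad\widetilde\lambda\ge\lambda,\qquad v\Big(\frac{\rho|x^*|_{\rm nz}}{\log^2n}\Big)=0$$
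*converges to $x^*$.*

For SCAD, MCP and the other surrogates used by the method of [18], the last condition holds for all large $\rho$.

**Proof** Apply Proposition 1 with $\eta=\varepsilon/20$ and $\tau=1+\eta$. Let $x$ be a cluster point. By Lemma 1 and Remark 1, it is critical, lies in $\mathbb R^T$ and has norm at most $\|b\|_1$.

Suppose that $x\ne x^*$. Then (14) and (15) hold with $\ell=\sqrt n\lambda$ and $w_i=\ell v(\rho|x_i|)$, so $\|e\|_\infty=o(1)$. Also $R(r)^2\ge R(0)^2\ge s$. By (12), (14) and Lemma 4 (iv),
$$R(r)^2=\langle g,\Sigma g\rangle\le\|g_G\|^2+o(1)+C\Lambda\sqrt{|T\setminus G|}\,\|g\|=\|g_G\|^2+o(R(r)^2). \tag{22}$$

Let $U:=\{j\in G:w_j>0\}$. On $G\setminus U$ we have $g_j=z_j+o(1)$, whence
$$\|g_{G\setminus U}\|^2\le(1+o(1))s .$$
On $U$ we have $|g_j|\le\ell+\eta_0\Lambda+o(1)\le(1+\varepsilon/3)\Lambda$. Moreover, $w_j>0$ forces $|x_j|<|x_j^*|/\log^2n$. Thus $g_U$ is proportional to $x_U^*$ up to entrywise factors $1+o(1)$, and
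$$\|g_U\|^2\le(1+o(1))(1+\varepsilon/3)^2\Lambda^2d_U .$$

The same bound on $|x_j|$, together with (12), gives $r_U\le(1+3/\log^2n)r$. By (9), $R(r_U)\le(1+o(1))R(r)$. Substituting these estimates into (22), we obtain
$$R(r_U)^2\le(1+o(1))(1+\varepsilon/3)^2(s+\Lambda^2d_U).$$
This contradicts (21), because $(1+\varepsilon/3)^2<1+\varepsilon$. Hence $x^*$ is the only cluster point of the bounded run. □

**Remark 3** Suppose only that $R(0)^2\ge(1+\varepsilon)s$, and choose the parameters as in Theorem 2. Take $w=0$ on $S$, $w=\ell$ elsewhere, and $Q=\frac12\sqrt n\mu\|\cdot\|^2$. The same proof with $U=\emptyset$ shows that $x^*$ minimizes this $H$, so $x^*$ is critical. In this range, the failure in Theorem 1 (ii) means that $x^*$ is a critical point which the iteration cannot reach.

### 4.3 Arbitrary proximal parameters

Let $d^*:=\max_{U\subseteq S}d_U$. We call the noise *gross* if its nonzero entries have magnitude at least $\sqrt n\|x^*\|_\infty$. Since $e^{-u^2/2}\le1/u$ for $u>0$, gross noise satisfies
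$$\overline R(r_U)\le R(0)+\sqrt{d_U}\qquad(U\ne\emptyset). \tag{23}$$
The next theorem shows that in this case, for $\Sigma=I$, heavy damping does not help.

**Theorem 3** *Let Assumption 1 hold with $\Sigma=I$, let the noise be gross, and let $R(0)^2\le(1-\varepsilon)\Lambda^2d^*$. W.h.p., no run satisfying (8), $\mu\|b\|_1\le1/n$ and $\widetilde\delta=\delta^k=0$ for all $k$ has $x^*$ as a cluster point, whatever its proximal parameters are.*

**Proof** By (23), the hypothesis of Theorem 1 (ii) holds with $\varepsilon/2$ in place of $\varepsilon$. Take $\eta,\tau,T$ and $U'$ from its proof. As before, we may assume (19).

Let $\{x^k\}$ be generated by (5) and (6) with all minimizations restricted to $\mathbb R^{T'}$, where $T':=T\setminus U'$. It suffices to show that each restricted minimizer is a global one. We regard (5) as step $k=-1$, with no ridge term, and let $\ell$ be $\sqrt n\widetilde\lambda$ or $\sqrt n\lambda$ according to the step. At $x=x^{k+1}$, with $\Delta:=x^{k+1}-x^k$, there are $\xi\in\partial F(h)$ and $\sigma\in\partial\|x\|_1$ such that
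$$\xi+w\circ\sigma+\sqrt n(\mu x+B_k\Delta)=0\quad\text{on }T'. \tag{24}$$

*Step 1: a bound on $R(r)$ along the run.* Choose $\bar r$ with $R(\bar r)=\sqrt N\log n$. Since the noise is gross,
$$R(n^{1/4}\|x^*\|)\le R(0)+1<R(\bar r)<R(\|\varpi\|_\infty).$$
Also $\|Ax^*\|_\infty\le s\|x^*\|_\infty\log n\le\frac12\|\varpi\|_\infty$. Hence
$$n^{1/4}\|x^*\|\le\bar r\le\|\varpi\|_\infty\le2\|b\|_1 .$$
If $r\ge\bar r$, then (11) and $\|z\|_\infty\le2\Lambda$ give $\langle\xi,x\rangle\ge(\frac12-o(1))R(r)\|x\|>0$. Taking the inner product of (24) with $x$ then gives $\langle B_k\Delta,x\rangle<0$. So at every step,
$$\|x^{k+1}\|\le\bar r+\|x^*\|\quad\text{or}\quad\|x^{k+1}\|_{B_k}\le\|x^k\|_{B_k}. \tag{25}$$

On $\mathbb R^T$, the quadratic form of $B_k$ is a positive multiple of that of $I+\theta_kE$, where
$$E:=n^{-1}A_{\cdot T}^{\mathbb T}A_{\cdot T}-I,\qquad\theta_k:=\frac{n\gamma_{2,k}}{\gamma_{1,k}+n\gamma_{2,k}} .$$
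By (10), $\|E\|\le n^{-1/4}$. Passing from the norm defined by $I+\theta_{k-1}E$ to the next one therefore costs a factor of at most $1+|\theta_k-\theta_{k-1}|n^{-1/4}$.

For $k\ge1$ we have $\gamma_{i,k}=\max(\underline\gamma_i,\varrho^k\gamma_{i,0})$, so $\theta_k$ is monotone from $k=1$ on. Its total variation is thus at most $3$. Induction with (25) gives $\|x^k\|\le(1+Cn^{-1/4})\bar r$ for all $k$. By (9) and (11), at every step,
$$R(r)\le2\sqrt N\log n,\qquad\|\xi+z-g\|_\infty=o(1). \tag{26}$$

*Step 2: optimality outside $T'$.* By (26) and $\|x\|\le3\|b\|_1$, the restriction of $\xi+w\circ\sigma+\sqrt n\mu x$ to $T'$ has norm at most $C\sqrt N\ell\log n$. Take the inner product of (24) with $\Delta$ and use (10). This gives
$$n^{3/2}\gamma_{2,k}\|\Delta\|\le C\sqrt N\ell\log n .$$
For $i\notin T'$ we have $\Delta_i=0$, so (10) on $T'\cup\{i\}$ yields
$$\sqrt n|(B_k\Delta)_i|\le Cn^{3/2}\gamma_{2,k}\|\Delta\|\sqrt{N\log n/n}=o(\ell).$$
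By (26), $|\xi_i|\le\tau\Lambda+o(1)$ for $i\notin T$. By (26) and (20), $|\xi_i|\le(1-\varepsilon/4+\eta_0+o(1))\Lambda$ for $i\in U'$. Both bounds are at most $(1-c)\ell$. Thus the optimality condition also holds outside $T'$, and every iterate of the unrestricted run vanishes on $U'$. □

### 4.4 Explicit thresholds

Recall that $m_0=\sqrt{\pi ns/2}$ and $m_1=\sqrt{\pi nd^*\log(p/s)}$. The inequality $R(r)\ge R(0)$ and (23) show what the sparsity of $\varpi$ alone can guarantee.

**Corollary 1** *Let Assumption 1 hold.*

*(i) If $m^2\ge(1+\varepsilon)(m_0^2+m_1^2)$, then the conclusion of Theorem 2 holds for each $\varpi$ with $m$ zero entries.*

*(ii) If $m^2\le(1-\varepsilon)\max(m_0^2,m_1^2)$ and $\varpi$ is gross, then w.h.p. no lightly damped run satisfying (8) has $x^*$ as a cluster point.*

We say that $m^*$ is the *threshold* if, for every fixed $\varepsilon'>0$ and some $\varepsilon$ depending on it, Theorem 2 applies when $m\ge(1+\varepsilon')m^*$ and Theorem 1 applies when $m\le(1-\varepsilon')m^*$.

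Suppose that $\log(\|x^*\|_\infty/|x^*|_{\rm nz})=o(\log n)$. Group the entries of $x^*$ into dyadic ranges of magnitude. The largest group $U$ satisfies $d_U\ge|U|/4\gg s/\log n$. Hence $m_0=o(m_1)$, and the threshold under gross noise is $m_1$.

For comparison, put $m_{\ell_1}:=\sqrt{\pi ns\log(p/s)}$. By Lemma 5 (iii), the $\ell_1$ penalty needs $m\ge(1-o(1))m_{\ell_1}$, whatever the noise magnitudes are.

**Example 1** If the nonzero entries of $x^*$ have equal magnitude, then $d^*=s$. Under gross noise the threshold is $m_{\ell_1}$, so the nonconvex surrogates gain nothing to leading order.

**Example 2** Let the nonzero entries of $x^*$ be i.i.d. centered Gaussian, as in [18, Sect. 5.3.3]. We have $d^*=\max_{t>0}t^{-2}\sum_j|x_j^*|^2\mathbb I_{\{|x_j^*|\le t\}}$, and the summands have uniformly bounded variation as functions of $|x_j^*|$. The Glivenko–Cantelli theorem gives, in probability,
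$$\frac{d^*}s\to c^*:=\max_{t>0}\frac{\mathbb E[X^2\mathbb I_{\{|X|\le t\}}]}{t^2}\approx0.214,\qquad X\sim N(0,1).$$
Under gross noise the threshold is $\sqrt{c^*}\,m_{\ell_1}\approx0.463\,m_{\ell_1}$.

**Example 3** If the nonzero magnitudes of $x^*$ are $2^{-1},\dots,2^{-s}$ and $s/\log n\to\infty$, then $d^*\le4/3$, and the threshold is $m_0$ for every noise. The threshold is also $m_0$ for an arbitrary $x^*$ if a fixed positive fraction of the $|\varpi_i|$ is $O(|x^*|_{\rm nz})$, because then $R(r_U)\ge c\sqrt n$ for all $U\neq\emptyset$.

To treat noise of intermediate size, we compare $\overline R$ with $R$.

**Lemma 6** *Let $m\ge\sqrt n$, and let the nonzero entries of $\varpi$ be i.i.d. Suppose that their absolute value has a nonincreasing density on $(0,\infty)$, which may depend on $n$. Then w.h.p., uniformly in $r>0$,*
$$R(r)=(1+o(1))\mathbb ER(r)\quad\text{and}\quad\overline R(r)=(1+o(1))R(r).$$

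**Proof** Let $D(y):=|\{i:|\varpi_i|\le y\}|$. Then
$$R(r)=\sqrt{\frac2{\pi n}}\int_0^\infty D(ry)\,ye^{-y^2/2}\,dy .$$
The function $\mathbb ED$ is concave and at least $\sqrt n$. Apply Chernoff's bound at one point for each integer value that it takes, and use monotonicity in between. This shows that w.h.p. $D=(1+o(1))\mathbb ED$ uniformly, which proves the first claim. By concavity, $\mathbb ER(r)/r$ is nonincreasing, and the second claim follows. □

The lemma covers, at every scale, all five noise laws tested in [18, Sect. 5.3.3].

**Example 4** Let the nonzero entries of $x^*$ be $\pm1$. Let the nonzero entries of $\varpi$ be i.i.d. $N(0,\varsigma^2)$, where $\varsigma=\beta\sqrt{n/(\pi\log(p/s))}$ and $\beta>0$ is fixed. For these entries, $\mathbb E\exp(-\varpi_i^2/(2r^2))=r/\sqrt{r^2+\varsigma^2}$. For $\sqrt n\le m=o(n)$, Lemma 6 gives
$$R(r)=(1+o(1))\big(R(0)+\Lambda r/\beta\big)\qquad(r\le\sqrt s).$$
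Since $r_U^2=d_U=|U|$, the threshold is
$$m^*=\begin{cases}m_0&\text{if }\beta<1,\\ (1-1/\beta)\,m_{\ell_1}&\text{if }\beta>1.\end{cases}$$
Thus the order of the threshold changes by a factor $\sqrt{\log(p/s)}$ at an explicit noise level.

## 5 Conclusions

Under Assumption 1, we bounded from both sides the number of clean observations needed for exact recovery by lightly damped runs of the proximal MM method that satisfy (8). The bounds depend on the signal through $r_U$ and $d_U$ and on the noise through $R$. They do not depend on the covariance.

For worst-case noise magnitudes, the bounds are sharp except when $m_0\asymp m_1$, where a factor of at most $\sqrt2$ remains. Equicorrelated designs, clustered supports and sparsity beyond $n^{1/3-\alpha}$ are not covered. The lower bound involving $m_1$ also leaves open whether a starting point violating (8) can do better.

## Appendix A: Proofs of Lemmas 2 and 3

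**Proof of Lemma 2** The first two bounds follow from Gaussian tails and $p/s\ge p^{2/3}$. The third follows from ${\rm Var}\|z_S\|^2\le Cs$. The $b_i$ are independent Gaussians of variance at least $\|x^*\|^2/K$, so w.h.p. some $|b_i|$ is at least $\|x^*\|$.

For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13]. A union bound over supports, with $k=N+1$ and $t=C\sqrt{N\log n}$, gives (10). □

**Proof of Lemma 3** Write $h=ry$ with $\|y\|_\Sigma=1$. Every $\xi\in\partial F(h)$ satisfies
$$\xi+z=\frac2{\sqrt n}\sum_iu_ia_i,$$
where $u_i\in[0,1]$, $u_i=1$ if $a_i^{\mathbb T}y>\varpi_i/r$, and $u_i=0$ if $a_i^{\mathbb T}y<\varpi_i/r$. On the event $\max|A_{ij}|\le\log n$ we have $|a_i^{\mathbb T}y|\le\sqrt{KN}\log n<n$. We may therefore replace $\varpi_i/r$ in this description by $t_i(r):=\min(\varpi_i/r,n)$.

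*Discretization.* The $N$-sparse vectors with $\|y\|_\Sigma=1$ have an $n^{-3}$-net in the $\ell_1$-norm of size $\exp(CN\log n)$. The curve $r\mapsto t(r)$ is coordinatewise monotone in $[0,n]^n$, so it has such a net of size at most $n^5+1$. Let $(y',r')$ be the net pair associated with $(y,r)$. Then
$$|R(r)-R(r')|\le n^{-2},\qquad\|R(r)\Sigma y-R(r')\Sigma y'\|_\infty\le n^{-1}.$$
Moreover, $u_i=\mathbb I_{\{a_i^{\mathbb T}y'>\varpi_i/r'\}}$ unless $|a_i^{\mathbb T}y'-t_i(r')|\le n^{-2}$.

For a fixed net pair, each row is exceptional in this sense with probability at most $n^{-2}$. Hence at least $k$ rows are exceptional with probability at most $n^{-k}$. By a union bound, w.h.p. every net pair has at most $CN$ exceptional rows. They change each coordinate of $\xi+z$ by at most $CN\log n/\sqrt n$.

*Concentration.* Fix a net pair and a coordinate $j$, and let
$$X_i:=A_{ij}\,\mathbb I_{\{|A_{ij}|\le\log n\}}\,\mathbb I_{\{a_i^{\mathbb T}y'>\varpi_i/r'\}} .$$
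We have $\mathbb E[A_{ij}\mid a_i^{\mathbb T}y']=(\Sigma y')_j\,a_i^{\mathbb T}y'$, and $\mathbb E[X\mathbb I_{\{X>t\}}]=e^{-t^2/2}/\sqrt{2\pi}$ for $X\sim N(0,1)$. Therefore
$$\frac2{\sqrt n}\sum_i\mathbb EX_i=R(r')(\Sigma y')_j+O(n^{-1}).$$
Since $\varpi_i\ge0$,
$$V:=\sum_i\mathbb EX_i^2\le\log^2n\sum_i\exp\Big(-\frac{\varpi_i^2}{2r'^2}\Big)\le2\sqrt n\,R(r')\log^2n .$$
By Bernstein's inequality, $|\sum_i(X_i-\mathbb EX_i)|\le\sqrt{2Vt}+2t\log n$ with probability at least $1-2e^{-t}$. Take $t=CN\log n$ and a union bound over all net pairs and all $j$. Together with the discretization estimates, this gives
$$\|\xi+z-\Sigma g\|_\infty\le C\log^2n\,\Big(n^{-1/4}\sqrt{NR(r)}+Nn^{-1/2}\Big).$$
Finally, $\sqrt{NR(r)}\le N^{3/4}(1+R(r)/\sqrt N)$, while $N^{3/4}n^{-1/4}\le Cn^{-3\alpha/8}$ and $Nn^{-1/2}\le Cn^{-1/6}$. This proves (11) for large $n$. □
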